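# A Short Proof of the Characterization of Path-Length Matrices of Unrooted Binary Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Catanzaro, Pesenti, Sapucaia, and Wolsey characterized the *Path-Length Matrices* (PLMs) of *Unrooted Binary Trees* (UBTs) with $n\ge 3$ leaves by integrality, symmetry, strong triangle inequalities, Kraft's equalities, and strong four-point conditions. Their proof starts from the weighted tree supplied by Buneman's theorem. We give a self-contained proof by one short induction, which uses neither that theorem nor weighted trees. For a real symmetric matrix with null diagonal, the induction needs only the triangle and four-point conditions that involve one fixed leaf, together with one Kraft inequality at that leaf. A brief addition shows that, under these same assumptions, the equalities in the strong four-point conditions can be omitted.

**Keywords** path-length matrices · unrooted binary trees · tree realization · Kraft's equality · four-point conditions · Gromov product

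## 1 Introduction

A tree is an *Unrooted Binary Tree* (UBT) if each of its nodes has degree 1 or 3. When its leaves are labeled $1,\dots,n$, its *Path-Length Matrix* (PLM) records the number of edges between every two leaves. The set $\Theta_n$ of these matrices is the feasible region of the *Balanced Minimum Evolution Problem* (BMEP), so descriptions of $\Theta_n$ are a source of exact formulations for that problem.

Catanzaro, Pesenti, Sapucaia, and Wolsey [4, Theorem 1] gave such a description for every $n\geq 3$. To prove sufficiency, they first invoke Buneman's tree realization theorem [2], which yields a tree with real edge weights. They then exclude nodes of degree four or more, suppress nodes of degree two, bound the internal and the external weights from below, and use Kraft's equalities to show that all weights equal 1.

Here, we show that the weighted tree is unnecessary. After a linear change of variables, a largest off-diagonal entry identifies two leaves to be merged, and merging them cannot decrease the Kraft sum. If Kraft's condition is written as the inequality "$\geq 1/2$", all the hypotheses therefore pass to the smaller matrix. By induction, that matrix comes from a UBT. Its Kraft sum is then exactly $1/2$, which forces the two merged leaves to hang from unit edges. This argument replaces both Buneman's theorem and the steps that follow it in [4]. Its only input about trees is Kraft's equality, whose short proof we include.

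In Section 2, we fix the notation and the change of variables. In Section 3, we prove the characterization, together with its reduction to the conditions involving leaf 1. In Section 4, we remove the equalities from the strong four-point conditions. In Section 5, we discuss how far the remaining conditions can be relaxed.

### Some background on the characterization

In 1974, Buneman [2] proved that a metric is realized by a weighted tree exactly when it satisfies the four-point condition. In 1990, Bandelt [1] studied the recognition of tree metrics from the quartets containing one fixed point. In 2020, Catanzaro, Pesenti, and Wolsey [5] collected necessary conditions for membership in $\Theta_n$, a subset of which was proved sufficient in [4]. Theorem 2 and Proposition 8 of [4] further restrict the four-point and triangle conditions to those involving leaf 1, the former through an analysis of 81 intersections.

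In 2024, Catanzaro, Pesenti, and Ronco [3] showed that the four-point conditions can be avoided for $n\le 11$ and proposed a different characterization by linear conditions. In 2026, Chindelevitch, Penn, and Bhatt [6] gave a computer-assisted treatment of this threshold and a short proof of the restriction to one leaf (their Appendix G). For the characterization itself they refer to the earlier literature, and the proof in [4] is the only one for general $n$ that we know.

The tools used below are classical. The change of variables is the Farris transform [7], or Gromov product [8]. Merging a pair that maximizes it is the idea behind Buneman's proof [2] and its textbook versions [11, Chapter 7]. Merging two sibling leaves is also a standard step in coding theory [9]. The use of Kraft's equality to make lower bounds tight comes from the last step of the proof in [4]. Our contribution is to carry a Kraft inequality through the induction, so that every tree encountered is already a UBT, and to derive the refinement of Section 4, which we have not found in the literature.

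## 2 Notation, definitions, and preliminary results

We write $[n]=\{1,\dots,n\}$ and $[2,n]=\{2,\dots,n\}$. To start the induction, we regard a single edge as a UBT with two leaves. For a UBT $T$, we denote by $P_{ij}$ the path between leaves $i$ and $j$, by $\tau(T)_{ij}$ its number of edges, and by $\tau(T)$ the resulting PLM. The letter $\tau$ always denotes a real symmetric matrix with null diagonal.

For $\tau$ of order $n\ge3$, the conditions of [4] are the following, where the indices in each condition are distinct elements of $[n]$:

$$\tau_{ij}\in[2,n-1], \tag{integrality}$$

$$\tau_{ij}+\tau_{jk}-\tau_{ik}\ge 2, \tag{strong triangle inequalities}$$

$$\sum_{j\in[n]\setminus\{i\}}2^{-\tau_{ij}}=\frac12, \tag{Kraft's equalities}$$

and the *strong four-point conditions*: for every quartet $\{i,j,p,q\}$, two of the sums

$$\tau_{ij}+\tau_{pq},\qquad \tau_{ip}+\tau_{jq},\qquad \tau_{iq}+\tau_{jp}$$

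are equal and the third is smaller than them by at least 2. The three choices of the smaller sum exclude one another, so this is the same as requiring exactly one of the three alternatives listed in [4].

**Proposition 1** *(Kraft [10]) For every leaf $i$ of a UBT $T$, we have $\sum_{j\ne i}2^{-\tau(T)_{ij}}=1/2$.*

*Proof* Send one unit of flow away from $i$ and divide it equally between the two outgoing edges at each internal node. The path $P_{ij}$ has $\tau(T)_{ij}-1$ internal nodes, so leaf $j$ receives $2^{1-\tau(T)_{ij}}$. These amounts add up to 1. □

Let $S$ be a nonempty finite set with $1\notin S$. With a matrix $\tau$ indexed by $S\cup\{1\}$ we associate the symmetric matrix $h$ indexed by $S$ and defined, diagonal included, by

$$h_{ij}=\tfrac12\,(\tau_{1i}+\tau_{1j}-\tau_{ij}). \tag{1}$$

The matrix $h$ determines $\tau$, because

$$\tau_{1i}=h_{ii},\qquad \tau_{ij}=h_{ii}+h_{jj}-2h_{ij}. \tag{2}$$

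When $\tau=\tau(T)$, we write $h(T)$ for $h$. As $P_{ij}$ consists of the edges lying on exactly one of $P_{1i}$ and $P_{1j}$, *the entry $h(T)_{ij}$ is the number of edges shared by $P_{1i}$ and $P_{1j}$.*

We will work with four conditions on $h$:

- **(H1)** $h_{ij}\ge 1$ for all $i,j\in S$, equal or not.
- **(H2)** $h_{ii}\ge h_{ij}+1$ for all distinct $i,j\in S$.
- **(H3)** For all distinct $i,j,k\in S$, two of $h_{ij},h_{ik},h_{jk}$ are equal and the third exceeds them by at least 1.
- **(H4)** $\sum_{i\in S}2^{-h_{ii}}\ge 1/2$.

**Proposition 2** *Let $n\geq3$ and $S=[2,n]$. Then (H1) and (H2) together are equivalent to the strong triangle inequalities on the triplets containing 1. Condition (H3) is equivalent to the strong four-point conditions on the quartets containing 1.*

*Proof* For distinct indices in $S$, definition (1) gives

$$\tau_{i1}+\tau_{1j}-\tau_{ij}=2h_{ij},\qquad \tau_{1i}+\tau_{ij}-\tau_{1j}=2(h_{ii}-h_{ij}),$$

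$$\tau_{1k}+\tau_{ij}=(\tau_{1i}+\tau_{1j}+\tau_{1k})-2h_{ij}. \tag{3}$$

The first two identities prove the first claim, since the diagonal case of (H1) follows from the off-diagonal case and (H2). Identity (3) proves the second, since the term in parentheses is symmetric in $i,j,k$. □

## 3 Characterizing $\Theta_n$ by induction

The equivalence of (a) and (b) below is Theorem 1 of [4].

**Theorem 1** *For a real symmetric matrix $\tau$ of order $n\ge3$ with null diagonal, the following statements are equivalent:*

*(a) $\tau\in\Theta_n$.*

*(b) $\tau$ satisfies the integrality conditions, the strong triangle inequalities, Kraft's equalities, and the strong four-point conditions.*

*(c) $\tau$ satisfies the strong triangle inequalities on the triplets containing 1, the strong four-point conditions on the quartets containing 1, and $\sum_{j=2}^n2^{-\tau_{1j}}\ge 1/2$.*

*Proof* Clearly (b) implies (c).

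*Necessity: (a) implies (b).* Let $\tau=\tau(T)$. Counting degrees shows that $T$ has $n-2$ internal nodes. A path between two leaves contains at least one of them, so the integrality conditions hold. Kraft's equalities are Proposition 1.

All paths from leaf 1 share their first edge, and the last edge of $P_{1i}$ lies on no other path $P_{1j}$. Hence $h(T)$ satisfies (H1) and (H2). Three paths $P_{1i},P_{1j},P_{1k}$ have a last common node, which is internal and has two edges leading away from leaf 1. Two of the paths take one of these edges and the third takes the other, which gives (H3). Since any leaf can play the role of leaf 1, Proposition 2 yields all the strong triangle inequalities and strong four-point conditions.

*Sufficiency: (c) implies (a).* By Proposition 2 and (2), it is enough to prove the following claim.

> *Every real symmetric matrix $h$ indexed by $S$ that satisfies (H1)–(H4) equals $h(T)$ for some UBT $T$ with leaf set $S\cup\{1\}$.*

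We use induction on $|S|$. If $|S|=1$, then (H1) and (H4) force the only entry of $h$ to be 1, and $T$ is a single edge. Assume now that $|S|\ge2$.

*Step 1.* Let $m=h_{ab}$, with $a\neq b$, be a largest off-diagonal entry. By (H3),

$$h_{ak}=h_{bk}\le m-1\qquad\text{for all } k\in S\setminus\{a,b\}. \tag{4}$$

By (H2), we have $h_{aa},h_{bb}\ge m+1$, and hence

$$2^{-h_{aa}}+2^{-h_{bb}}\le 2^{-m},\quad\text{with equality only if } h_{aa}=h_{bb}=m+1. \tag{5}$$

*Step 2.* Obtain $h'$ from $h$ by deleting row and column $b$ and replacing $h_{aa}$ by $m$. Then $h'$ satisfies (H1) because $m\ge1$, (H2) by (4), (H3) because its off-diagonal entries are unchanged, and (H4) by (5). By induction, $h'=h(T')$ for a UBT $T'$. Proposition 1, applied to leaf 1 of $T'$, gives

$$\frac12\le\sum_{i\in S}2^{-h_{ii}}\le\sum_{i\in S\setminus\{b\}}2^{-h'_{ii}}=\frac12 .$$

Thus (5) is tight, and $h_{aa}=h_{bb}=m+1$.

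*Step 3.* Turn leaf $a$ of $T'$ into an internal node by attaching to it two new leaves, labeled $a$ and $b$. In the resulting UBT $T$, each of $P_{1a}$ and $P_{1b}$ extends the former path to $a$, of length $m$, by one new edge. Therefore

$$h(T)_{aa}=h(T)_{bb}=m+1,\qquad h(T)_{ab}=m,\qquad h(T)_{ak}=h(T)_{bk}=h_{ak}$$

for all $k\in S\setminus\{a,b\}$. The entries involving neither $a$ nor $b$ are unchanged. By Step 2 and the equality in (4), we conclude that $h(T)=h$. □

Note that statement (c) contains the reduced system of $O(n^3)$ conditions used in [4] to formulate the BMEP, in the sense that every solution of that system satisfies (c). The validity of that system thus needs no separate argument.

## 4 A characterization without four-point equalities

The equality $h_{ak}=h_{bk}$ in (4) was used only in Step 3. We now show that it can be deduced, so that each quartet needs to contribute only a disjunction of inequalities.

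**Theorem 2** *A real symmetric matrix $\tau$ of order $n\ge3$ with null diagonal belongs to $\Theta_n$ if and only if*

*(i) the strong triangle inequalities hold on the triplets containing 1;*

*(ii) $\sum_{j=2}^n2^{-\tau_{1j}}\ge1/2$;*

*(iii) for all distinct $i,j,k\in[2,n]$, one of the sums $\tau_{1i}+\tau_{jk}$, $\tau_{1j}+\tau_{ik}$, $\tau_{1k}+\tau_{ij}$ is smaller than each of the other two by at least 2.*

*Proof* *Necessity* follows from Theorem 1.

*Sufficiency.* By (3), condition (iii) is equivalent to

- **(H3′)** For all distinct $i,j,k\in S$, one of $h_{ij},h_{ik},h_{jk}$ exceeds each of the other two by at least 1.

We repeat the induction of Theorem 1 with (H3′) in place of (H3). In Step 1, the maximality of $m$ now gives $\max\{h_{ak},h_{bk}\}\le m-1$ instead of (4). This is all that Step 2 requires, so we obtain $T'$ and $h_{aa}=h_{bb}=m+1$ as before. Running Step 2 with $a$ and $b$ exchanged gives a second UBT $T''$, which has leaf $b$ instead of leaf $a$.

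Fix $k\in S\setminus\{a,b\}$. By (2), the path-length from $k$ to any leaf other than $a$ and $b$ is the same in $T'$ and $T''$. Kraft's equality at $k$ holds in both trees, so the remaining terms of the two sums coincide. Hence

$$h_{kk}+m-2h_{ak}=\tau(T')_{ka}=\tau(T'')_{kb}=h_{kk}+m-2h_{bk}.$$

Thus $h_{ak}=h_{bk}$, and Step 3 completes the induction. □

## 5 Open questions

None of the three conditions of Theorem 2 can be dropped. For $n=3$, the only PLM has all off-diagonal entries equal to 2. The choice $(\tau_{12},\tau_{13},\tau_{23})=(2,2,4)$ violates only (i), and the choice $(3,3,3)$ violates only (ii). For $n=5$, consider the matrix

$$\begin{pmatrix}0&3&3&3&3\\3&0&3&4&4\\3&3&0&4&4\\3&4&4&0&3\\3&4&4&3&0\end{pmatrix}.$$

It satisfies (i) and (ii), and the three sums in (iii) are always $6,7,7$ in some order. It is not a PLM, since the Kraft sum of its second row is $3/8$. So the constant 2 in (iii) cannot be lowered to 1, even for integer matrices.

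This example exploits the fact that Kraft's condition is imposed on one row only. We do not know whether a gap of 1 suffices for integer matrices that satisfy all the strong triangle inequalities and all $n$ Kraft equalities. A second question is computational. Theorem 2 allows the four-point equalities to be removed from the BMEP formulation of [4], and we have not tested whether this makes it easier to solve.
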